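\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\hA}{\widehat{A}}

\begin{document}

\title{Convex Penalties on the Matrix-Log Transformation:\\ Concentration and Risk Bounds Free of the Condition Number when $n \ge q+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex penalty on $A = \log\Sigma$ can express many kinds of covariance structure without restricting the eigenvalues of $\Sigma$. The normal likelihood is not convex in $A$, however, and existing risk bounds bring eigenvalue restrictions back. We remove both difficulties for $q$-dimensional normal samples of size $n \ge q+2$. Put $k = n-q-1$. Our main result is that the minimum variance unbiased estimator $\tA$ of $A$ satisfies
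\[ \log \E \exp \tr\{M(\tA - A)\} \le k\|M\|_F^2/(k-\|M\|)^2 \]
for every $\Sigma>0$ and every symmetric $M$ with operator norm $\|M\|\le k/3$. The inequality fails if $k$ is replaced by $k+2$. Penalized least squares applied to $\tA$ is a strictly convex problem for every convex penalty. We show that its Frobenius error obeys the bound for denoising in Gaussian white noise of variance $C\log(en/k)/k$, with $C$ universal. For sparse $A$, the lasso is asymptotically within a factor $n/k$ of the minimax risk for the off-diagonal entries, provided the fraction of nonzero entries tends to zero and the logarithm of this fraction is $o(k)$. When $q/n\to y\in(0,1)$, the general error bound extends, up to a term of order $\log n/\sqrt n$, to the shape matrix of any elliptical distribution with known center and no mass at the center.
\end{abstract}

\noindent\textbf{Keywords:} concentration inequality; Fisher information; matrix logarithm; penalized covariance matrices; shape matrix.

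\section{Introduction and Motivation}\label{Sec:Intro}
Let $x_1,\ldots,x_n$ be independent $N_q(0,\Sigma)$ vectors, with $q\ge2$, and let $S_n=n^{-1}\sum_i x_ix_i^\tran$. An unknown mean only changes $n$ to $n-1$. Models for $A=\log\Sigma$ go back to Leonard and Hsu (1992) and Chiu, Leonard and Tsui (1996). Their attraction is that every symmetric matrix is a possible value of $A$. Any convex penalty $\Pi(A)$ is then available, and positive definiteness comes for free. Deng and Tsui (2013) and Yu, Wang and Zhu (2017) minimize
\begin{equation}\label{eq:lik}
\tr(e^{-A}S_n)+\tr A+\Pi(A)
\end{equation}
with a ridge penalty. Tyler and Yi (2019) pointed out that \eqref{eq:lik} need not be convex. Using geodesic convexity, they proved that it nevertheless has a unique minimizer when $S_n>0$ and $\Pi$ is a nonnegative convex function of the eigenvalues of $A$. They also proved that this minimizer keeps the eigenvectors of $S_n$.

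Their theory therefore leaves out the penalties that describe how the variables are related, such as those for sparsity, banding or a linear model. For these, \eqref{eq:lik} offers no convexity to build on: we check below that its first term is convex only if $S_n\propto I$. There is also a statistical obstacle. One could penalize the distance to $\log S_n$, but $\log S_n$ is badly biased when $q$ is comparable to $n$. If the eigenvalues $\lambda_1>\cdots>\lambda_q$ of $\Sigma$ are widely separated, the $j$th eigenvalue of $S_n$ behaves like $\lambda_j\chi^2_{n-j+1}/n$. The bias on the log scale is then of order one and is not a multiple of $I$.

Earlier guarantees depend on the extreme eigenvalues of $\Sigma$, or concern narrower questions. Battey (2017) studies sparse $\log\Sigma$. Zwiernik (2023) obtains convex problems by fitting $S_n$ in a Bregman divergence, with bounds that depend on $\Sigma$. Koltchinskii (2021) estimates $\tr\{Mf(\Sigma)\}$ efficiently for smooth $f$, when $q\le n^\alpha$ with $\alpha<1$ and the spectrum lies in a fixed interval. Random matrix corrections allow $q$ proportional to $n$, but assume bounded spectra (Couillet et al., 2019). Archakov and Hansen (2026) examine how stable the sampling covariance of the logarithm of a correlation matrix is. Results valid for all $\Sigma$ are available for the pivotal functional $\tr A=\log\det\Sigma$ (Cai, Liang and Zhou, 2015). Yet freedom from eigenvalue restrictions is the reason for taking logarithms in the first place.

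We show that, for $n\ge q+2$, the data can be transformed into
\[ \tA=\log\Sigma+\text{noise}, \]
where the noise has mean zero and concentrates, in every direction and for every $\Sigma$, at the scale $(n-q-1)^{-1/2}$. The construction of $\tA$ is elementary. The contribution is the exponential inequality, Theorem \ref{Thm:main}. It controls many directions at once, which is what a penalty requires and what a variance bound cannot do. With it, the theory of convex denoising in the Gaussian sequence model transfers to all convex penalties on $\log\Sigma$.

Two limits should be kept in mind. Singular $S_n$ is not covered. Also, error is measured by $\|\log\widehat\Sigma-\log\Sigma\|_F$, which for ill-conditioned matrices is weaker than the geodesic distance.

Section \ref{Sec:Main} states the main inequality, and section \ref{Sec:Pen} applies it to an arbitrary convex penalty. Section \ref{Sec:Shape} treats the shape matrix of elliptical data. Computation is discussed in section \ref{Sec:Opt}, and section \ref{Sec:Ex} works out the lasso with its minimax constant. All proofs are in the appendix. Throughout, $\|\cdot\|$ is the operator norm, inequalities between symmetric matrices refer to the Loewner order, and $k=n-q-1\ge1$.

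\section{Concentration on the Log Scale}\label{Sec:Main}
Tyler and Yi (2019) note that it was not known for which $S_n$ the first term of \eqref{eq:lik} is convex. The answer explains why we do not use the likelihood.

\begin{lemma}\label{Lem:nonconvex}
For $S\ge0$, the function $A\mapsto\tr(e^{-A}S)$ is convex if and only if $S\propto I$.
\end{lemma}

Let $X=[x_1\cdots x_n]$ and $W=XX^\tran=nS_n$. Let $\Xi$ be an independent $q\times n$ matrix of standard normal variables, and put
\[ X_s=X+\sqrt s\,\Xi,\qquad W_s=X_sX_s^\tran,\qquad \Sigma_s=\Sigma+sI\qquad(s\ge0). \]
Then $W_s$ is Wishart with scale matrix $\Sigma_s$, so $k\,\E W_s^{-1}=\Sigma_s^{-1}$. Since $\log\Sigma=\int_0^\infty\{(1+s)^{-1}I-\Sigma_s^{-1}\}\,ds$, we define
\begin{equation}\label{eq:tA}
\tA=\tA(W)=\int_0^\infty\Big\{\frac{I}{1+s}-k\,\E(W_s^{-1}\mid X)\Big\}\,ds .
\end{equation}
Adding noise in order to remove a bias is an old device; compare Cook and Stefanski (1994).

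\begin{lemma}\label{Lem:basic}
For every $W>0$ the integral \eqref{eq:tA} converges absolutely. The matrix $\tA(W)$ has the eigenvectors of $W$, satisfies $\tA(cW)=\tA(W)+(\log c)I$ for $c>0$, and obeys
\begin{equation}\label{eq:sandwich}
\log\{W/(2en)\}\le\tA(W)\le\log(W/k).
\end{equation}
Moreover, $\E\tA=\log\Sigma$ for every $\Sigma>0$.
\end{lemma}

As $W$ is complete and sufficient, $\tA$ is the minimum variance unbiased estimator of $A$. It is a matrix version of the centered log variance of Bartlett and Kendall (1946). In their scalar setting the error is a pivot. Here the law of $\tA-A$ depends on $\Sigma$, but the following bound does not.

\begin{theorem}\label{Thm:main}
Let $n\ge q+2$. For every $\Sigma>0$ and every symmetric $M$ with $\|M\|\le k/3$,
\begin{equation}\label{eq:main}
\log\E\exp\tr\{M(\tA-A)\}\le\frac{k\,\|M\|_F^2}{(k-\|M\|)^2}.
\end{equation}
For no $n$ and $q$ does this remain true when $k$ is replaced by $k+2$ on the right.
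\end{theorem}

In particular $\mathrm{Var}\{\tr(M\tA)\}\le2\|M\|_F^2/k$. Taking $M=\pm kx(e_ie_j^\tran+e_je_i^\tran)/(2+x)$ in Markov's inequality gives
\begin{equation}\label{eq:entry}
\PP(|\tA_{ij}-A_{ij}|>x)\le2\exp\{-kx^2(1-x)/2\},\qquad i\ne j,\quad 0\le x\le1 .
\end{equation}
This yields simultaneous finite-sample confidence intervals for the off-diagonal entries of $\log\Sigma$, with a width that involves no unknown quantity.

The proof tilts the law of $X$ and follows the relative entropy as noise is added. This strategy is familiar from Bakry and \'Emery (1985), Bobkov and G\"otze (1999), Otto and Villani (2000) and Lehec (2013). The feature specific to our problem is that the change in $k\,\E W_s^{-1}$ caused by the tilt can be read in two ways. It is a projection of the score. It is also the mean of a block that appears $n-q$ times in the Hessian of the log-likelihood ratio. The first reading controls small $s$ and the second controls large $s$, separately at each eigenvalue of $\Sigma$. Together they give the sharp constant.

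\section{Convex Penalties in General}\label{Sec:Pen}
Let $\Pi$ be a closed proper convex function on the symmetric matrices, with any tuning constant absorbed into it. It may take the value $+\infty$, so convex constraints are included. In place of \eqref{eq:lik} we propose
\begin{equation}\label{eq:prox}
\hA_\Pi=\prox_\Pi(\tA)=\arg\min_B\big\{\tfrac12\|B-\tA\|_F^2+\Pi(B)\big\},\qquad\widehat\Sigma_\Pi=\exp\hA_\Pi .
\end{equation}
The minimizer always exists and is unique. Let $G$ be a standard normal element of the space of symmetric matrices with the Frobenius inner product, and put
\[ d_\sigma(B)=\E\,\dist\{\sigma G,\partial\Pi(B)\}, \]
where $\partial\Pi$ is the subdifferential and the distance to the empty set is $\infty$.

\begin{theorem}\label{Thm:pen}
There is a universal constant $C$ with the following property. Let $n\ge q+2$ and $\sigma^2=C\log(en/k)/k$. For every $\Sigma>0$, every $\Pi$, every fixed symmetric $B$ and every $1\le u\le k$, with probability at least $1-4e^{-u}$,
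\[ \|\hA_\Pi-A\|_F\le2\|B-A\|_F+2d_\sigma(B)+2\sigma\sqrt u . \]
\end{theorem}

The quantity $d_\sigma$ is the natural benchmark. Oymak and Hassibi (2016) showed that $\E\,\dist^2\{G,\partial f(B)\}$ is exactly the worst normalized risk, over all noise levels, of denoising $B$ with the penalty $f$ in Gaussian white noise. If $n\ge(1+\epsilon)q+1$ for a fixed $\epsilon>0$, then $\sigma^2$ is of order $1/n$. Standard evaluations of $d_\sigma$ (see also Chandrasekaran et al., 2012) then give the following orders for $\|\hA_\Pi-A\|_F^2$, at a fixed confidence level and with suitable tuning:
\begin{itemize}
\item $d/n$, when $A$ is constrained to a $d$-dimensional subspace that contains it;
\item $r\log(eq^2/r)/n$, for the lasso when $A$ has $r$ nonzero entries;
\item $rq/n$, for the nuclear norm when $A$ has rank $r$.
\end{itemize}
Neither these rates nor the tuning constants involve the size of $A$.

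\section{Penalizing the Shape Matrix}\label{Sec:Shape}
Tyler and Yi (2019) recommend penalizing the shape matrix $\Sigma/(\det\Sigma)^{1/q}$. Its logarithm is $A^\circ$, where $B^\circ=B-q^{-1}(\tr B)I$. Working with shape lets us drop normality. Suppose that
\[ x_i=r_i\Sigma^{1/2}z_i,\qquad i=1,\ldots,n, \]
where the $z_i$ are independent $N_q(0,I)$ and the $r_i$ are arbitrary nonzero random variables, which may depend on the $z_i$. This includes every elliptical distribution centered at the origin with no mass there. No moments are assumed.

Let $T$ be the M-estimator of Tyler (1987), that is, the solution of $T=(q/n)\sum_ix_ix_i^\tran/(x_i^\tran T^{-1}x_i)$. It is defined up to a scalar, so $\tA(T)^\circ$ is well defined by Lemma \ref{Lem:basic}.

\begin{theorem}\label{Thm:shape}
Suppose $q/n\to y\in(0,1)$. There is a constant $C$, depending on $y$, for which the following hold uniformly over $\Sigma$, the $r_i$ and $\Pi$.
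\begin{itemize}
\item[(i)] Let $\sigma=C/\sqrt n$ and $1\le u\le k$. For all large $n$, with probability at least $1-4e^{-u}-1/n$,
\[ \|\prox_\Pi\{\tA(T)^\circ\}-A^\circ\|_F\le2d_\sigma(A^\circ)+2\sigma\sqrt u+C\log n/\sqrt n . \]
\item[(ii)] For each $\theta>1$, with probability tending to one,
\[ \max_{i<j}|\tA(T)^\circ_{ij}-A_{ij}|\le2\theta\sqrt{(\log q)/k}. \]
\end{itemize}
\end{theorem}

The bound in (ii) is the one that \eqref{eq:entry} gives for normal data, with the same constant. The proof uses the fact that $T$ is, up to scale, exactly a mixture of Wishart matrices whose scale matrices are small relative perturbations of $\Sigma$. Because Theorem \ref{Thm:main} is uniform in $\Sigma$, it applies to every component of the mixture.

\section{Optimizing the Penalized Loss Function}\label{Sec:Opt}
The computation has two steps, and the first does not involve the penalty. Let $w_1,\ldots,w_q$ be the eigenvalues of $W$, and replace $X$ by $[\diag(\sqrt{w_i})\ \ 0]$. The eigenvalues of $\tA$ are then
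\[ \widetilde a_i=\log(w_i/k)-\int_0^\infty\Big\{k\,\E(W_s^{-1})_{ii}-\frac1{s+w_i/k}\Big\}\,ds, \]
where the expectation is over $\Xi$. By the proof of Lemma \ref{Lem:basic}, the integrand is nonnegative and the integral is at most $\log(2en/k)$. It can be evaluated by quadrature in $s$ and simulation of $\Xi$.

The second step is the proximal map \eqref{eq:prox}. This is a projection for a linear model and soft thresholding for the lasso. Proximal maps are nonexpansive, so a numerical error in $\tA$ changes $\hA_\Pi$ by no more than the Frobenius norm of that error.

\section{An Example: the Lasso}\label{Sec:Ex}
Here the constants can be made explicit. Let $m=q(q-1)/2$, and let $\mathcal S_r$ be the set of all $\Sigma>0$ whose logarithm has at most $r\ge1$ nonzero entries above the diagonal. The diagonal and the sizes of the nonzero entries are unrestricted. Put
\[ L=\log(m/r),\qquad\beta=\sqrt{L/(2k)},\qquad\eta=\beta\{1+(1-\beta)^{-2}\}, \]
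and let $\hA_\eta$ be the estimator \eqref{eq:prox} with $\Pi(B)=\eta\sum_{i\ne j}|B_{ij}|$. For an estimator $\hA$, write $\mathcal R(\hA)=\sup_{\Sigma\in\mathcal S_r}\E\sum_{i<j}(\hA_{ij}-A_{ij})^2$, under normal sampling.

\begin{theorem}\label{Thm:lasso}
If $1\le L\le2k/9$, then $\mathcal R(\hA_\eta)\le r(\eta+k^{-1/2})^2+r/k$. If $L\to\infty$ and $L/k\to0$, then
\[ \{2-o(1)\}\frac{rL}{n}\le\inf_{\hA}\mathcal R(\hA)\le\mathcal R(\hA_\eta)\le\{2+o(1)\}\frac{rL}{n-q-1}. \]
\end{theorem}

The diagonal entries add at most $2q/k$ to the risk. When $q=o(n)$, the lasso is thus asymptotically minimax, with the constant that Donoho and Johnstone (1994) found for a sparse normal mean. The lower bound uses only matrices close to $I$. In this regime, allowing an arbitrary condition number costs nothing.

\section{Appendix: Proofs and some technical details}

\subsection*{\small\emph{Proof of Lemma \ref{Lem:nonconvex}}}
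Convexity for $S\propto I$ is shown by Tyler and Yi (2019). Otherwise, choose an orthonormal basis in which $S_{12}\ne0$. The sign of $A$ does not affect convexity, so consider $\tr(e^AS)$. Its second derivative at $A=\diag(a_i)$ in the direction $H$ is $2\sum_{i,j,l}\exp[a_i,a_j,a_l]H_{ij}H_{jl}S_{li}$, where the brackets denote divided differences. Take $A=\diag(0,x,0,\ldots,0)$ and $H=\alpha e_1e_1^\tran+e_1e_2^\tran+e_2e_1^\tran$. Half the second derivative equals
\[ \tfrac12\alpha^2S_{11}+(2\alpha S_{12}+S_{11})\frac{e^x-1-x}{x^2}+S_{22}\frac{xe^x-e^x+1}{x^2}. \]
For $\alpha=-x^2\,\mathrm{sign}(S_{12})$ and $x\to\infty$, this is $-2|S_{12}|e^x\{1+o(1)\}<0$. \qed

\subsection*{\small\emph{Proof of Lemma \ref{Lem:basic}}}
The matrix $\E(W_s^{-1}\mid X)$ is unchanged when $X$ is multiplied on the right by an orthogonal matrix, and is equivariant under orthogonal multiplication on the left. We may therefore take $X=[\diag(\sqrt{w_i})\ \ 0]$. Changing the signs of rows shows that $\E(W_s^{-1}\mid X)$ is then diagonal.

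For $y\in\R^{k+2}$ with $|y|^2=\rho$ and a standard normal $z\in\R^{k+2}$, let $h_s(\rho)=k\,\E|y+\sqrt s\,z|^{-2}$. The Poisson representation of the noncentral chi-square law gives $h_s(\rho)=s^{-1}\E\{k/(k+2\nu)\}$, where $\nu$ is Poisson with mean $\rho/(2s)$. By Jensen's inequality and the bound $\E(1+\nu)^{-1}\le1/\E\nu$,
\begin{equation}\label{eq:h}
(s+\rho/k)^{-1}\le h_s(\rho)\le\min(1/s,\,2k/\rho).
\end{equation}
Let $\Phi$ be the projection of $\R^n$ onto the orthogonal complement of the rows of $X_s$ other than the $i$th. It has rank $k+2$, and $1/(W_s^{-1})_{ii}$ is the squared length of the projected $i$th row. Hence $k\,\E(W_s^{-1})_{ii}=\E h_s(w_i|\Phi e_i|^2)$.

In the other $q-1$ rows of $X_s$, the $i$th column is $\sqrt s\,\zeta$ with $\zeta$ standard normal. The remaining columns form an independent matrix $X_*$, and $|\Phi e_i|^{-2}=1+s\zeta^\tran(X_*X_*^\tran)^{-1}\zeta$. The bound $h_s\le1/s$, applied to $X_*$, shows that the diagonal entries of $s\E(X_*X_*^\tran)^{-1}$ are at most $1/k$. So $\E|\Phi e_i|^{-2}\le1+(q-1)/k\le n/k$, and \eqref{eq:h} gives
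\[ (s+w_i/k)^{-1}\le k\,\E(W_s^{-1})_{ii}\le\min(1/s,\,2n/w_i). \]
Integrating proves \eqref{eq:sandwich}, and also
\[ \int_0^\infty\big|(1+s)^{-1}-k\,\E(W_s^{-1})_{ii}\big|\,ds\le|\log(w_i/k)|+\log(2en/k). \]
The right side is integrable under the Wishart law, so Fubini's theorem gives unbiasedness. The scaling rule follows from the substitution $s\mapsto cs$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:main}}}
Let $\PP$ be the normal law of $X$, and let $d\QQ=g\,d\PP$ be another probability law. Assume for now that $g$ is smooth, positive, constant outside a compact set, and invariant under right multiplication by orthogonal matrices. In Steps 1--4, $X$ has law $\QQ$ and expectations are taken accordingly. Put
\[ \delta=\E\log g(X),\qquad P_s=\Sigma\Sigma_s^{-1},\qquad R_s=\Sigma_s^{-1}-k\,\E W_s^{-1}. \]
Since $g$ is bounded, the preceding proof shows that $\int_0^\infty\|R_s\|\,ds<\infty$ and
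\begin{equation}\label{eq:Delta}
\Delta:=\E\tA-A=\int_0^\infty R_s\,ds .
\end{equation}

\emph{Step 1: two bounds in terms of $\delta$.} Let $\gamma_s$ and $p_s=g_s\gamma_s$ be the densities of $X_s$ under $\PP$ and $\QQ$. Conditioning on $X_s$ under $\PP$ gives $g_s(x)=\E\,g\{P_sx+(sP_s)^{1/2}\Xi\}$. Thus $g_s$ is right invariant, is bounded away from $0$ and $\infty$, and has bounded derivatives in $x$ of all orders. This justifies the differentiations and integrations by parts below.

Put $\ell_s=\log g_s$ and $v_s=\nabla\ell_s$, a $q\times n$ matrix. Then $\nabla\log p_s=v_s-\Sigma_s^{-1}x$. Define $\mathcal L_s=\frac12\nabla^2+\langle\nabla\log p_s,\nabla\rangle$, where $\nabla^2$ is the Laplacian. Both $p_s$ and $\gamma_s$ solve the heat equation, so
\[ \partial_s\ell_s=\tfrac12\nabla^2\ell_s+\tfrac12\|v_s\|_F^2-\langle\Sigma_s^{-1}x,v_s\rangle=\mathcal L_s\ell_s-\tfrac12\|v_s\|_F^2 . \]
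Taking the gradient gives $\partial_sv_s=\mathcal L_sv_s-\Sigma_s^{-1}v_s$. Hence $u_s=\Sigma_sv_s$ satisfies $\partial_su_s=\mathcal L_su_s$. For a smooth $f_s$ of polynomial growth, integration by parts gives
\[ \frac d{ds}\E f_s(X_s)=\E\big(\partial_sf_s+\tfrac12\nabla^2f_s\big)=\E(\partial_s-\mathcal L_s)f_s . \]
Apply this first to $\ell_s$. As $\E\ell_0=\delta$ and $\E\ell_s\ge0$, we get
\begin{equation}\label{eq:I}
\int_0^\infty\E\|v_s\|_F^2\,ds\le2\delta .
\end{equation}
Apply it next to $u_su_s^\tran$. With $N_s=\E u_su_s^\tran$, it gives
\[ \frac{dN_s}{ds}=-\Sigma_sJ_s\Sigma_s,\qquad J_s=\E\sum_\alpha(\partial_\alpha v_s)(\partial_\alpha v_s)^\tran, \]
where $\alpha$ runs through any orthonormal basis of $\R^{q\times n}$. Put $D_s=s\Sigma^{-1}\Sigma_s$. Then
\[ \frac d{ds}\tr\{(\Sigma^{-1}-\Sigma_s^{-1})N_s\}=\E\|v_s\|_F^2-\tr(D_sJ_s). \]
The trace on the left is zero at $s=0$ and is never negative. By \eqref{eq:I},
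\begin{equation}\label{eq:II}
\int_0^\infty\tr(D_sJ_s)\,ds\le2\delta .
\end{equation}

\emph{Step 2: $R_s$ and the score.} On matrices $x$ of rank $q$, $\ell_s$ is a smooth function of $xx^\tran$. So $v_s(x)=\Gamma_sx$, where $\Gamma_s$ is symmetric and depends only on $xx^\tran$. We claim that
\begin{equation}\label{eq:R}
\E\Gamma_s=\E(W_s^{-1}X_sv_s^\tran)=R_s .
\end{equation}
The first equality is immediate. For the second, let $V=(xx^\tran+\epsilon I)^{-1}$. Direct differentiation gives
\[ \sum_{a=1}^n\frac{\partial(Vx)_{ia}}{\partial x_{ja}}=\big[\{n-\tr(Vxx^\tran)\}V-Vxx^\tran V\big]_{ij}. \]
As $\epsilon\to0$, the matrix in brackets tends to $k(xx^\tran)^{-1}$. Its norm is at most $(n+1)\|(xx^\tran)^{-1}\|$, which is integrable. Integration by parts and dominated convergence give $\E\{W_s^{-1}X_s(v_s-\Sigma_s^{-1}X_s)^\tran\}=-k\,\E W_s^{-1}$, which proves \eqref{eq:R}.

Now let $U$ be any nonrandom $q\times q$ matrix. Expand $\E\|v_s-kUW_s^{-1}X_s\|_F^2\ge0$, and use \eqref{eq:R} together with $k\,\E W_s^{-1}=\Sigma_s^{-1}-R_s$. The result is
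\begin{equation}\label{eq:score}
k^{-1}\E\|v_s\|_F^2\ge\tr\{(U+U^\tran+U^\tran U)R_s\}-\tr(U^\tran U\Sigma_s^{-1}).
\end{equation}

\emph{Step 3: $R_s$ and the Hessian.} Let $b_1,\ldots,b_{n-q}$ be an orthonormal basis of the null space of $x$. Moving $x$ in the direction $e_ib_l^\tran$ leaves $xx^\tran$ unchanged to first order. The derivative of $v_s$ in this direction is therefore $\Gamma_se_ib_l^\tran$. These $q(n-q)$ directions are orthonormal, so
\[ J_s\ge(n-q)\,\E\Gamma_s^2\ge kR_s^2 . \]
Let $M\ne0$ be symmetric. Expanding $\|D_s^{1/2}R_s-D_s^{-1/2}(I-P_s)M\|_F^2\ge0$, and noting that $(I-P_s)^2D_s^{-1}=s\Sigma\Sigma_s^{-3}$, we obtain
\begin{equation}\label{eq:hess}
k^{-1}\tr(D_sJ_s)\ge2\,\tr\{(I-P_s)MR_s\}-\tr(M^2s\Sigma\Sigma_s^{-3}).
\end{equation}

\emph{Step 4: combining the bounds.} Suppose $\mu=\|M\|\le1$, and put $B_s=P_sM^2P_s$. We use the identities
\[ \int_0^\infty P_s^2\Sigma_s^{-1}\,ds=\int_0^\infty s\Sigma\Sigma_s^{-3}\,ds=\tfrac12I . \]
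Take $U=MP_s$ in \eqref{eq:score}. The first trace there becomes $2\,\tr(P_sMR_s)+\tr(B_sR_s)$. Add \eqref{eq:hess} and integrate. By \eqref{eq:Delta}, \eqref{eq:I} and \eqref{eq:II},
\begin{equation}\label{eq:first}
4\delta/k\ge2\,\tr(M\Delta)+\int_0^\infty\tr(B_sR_s)\,ds-\|M\|_F^2 .
\end{equation}
To control the integral, use \eqref{eq:score} again, with $U=(I-B_s/\mu)^{1/2}-I$. This is well defined because $0\le B_s/\mu\le\mu I\le I$. It satisfies $2U+U^2=-B_s/\mu$ and $U^2\le(B_s/\mu)^2\le B_s$. Hence
\[ 2\delta/k\ge-\mu^{-1}\int_0^\infty\tr(B_sR_s)\,ds-\tfrac12\|M\|_F^2 . \]
Substituting in \eqref{eq:first} gives $2\,\tr(M\Delta)\le(2+\mu)(2\delta/k+\|M\|_F^2/2)$. Now put $M_0=kM/(2+\mu)$. This ranges over all nonzero symmetric matrices with $\|M_0\|\le k/3$, and $M=2M_0/(k-\|M_0\|)$. We conclude that
\begin{equation}\label{eq:entropy}
\tr(M_0\Delta)\le\delta+\frac{k\|M_0\|_F^2}{(k-\|M_0\|)^2}.
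\end{equation}

\emph{Step 5: duality.} Let $g$ be any right invariant density that lies between two positive constants. Making it constant outside a large ball, convolving with a radial mollifier and normalizing gives densities of the kind used above, which converge boundedly almost everywhere to $g$. Since $\tA$ is integrable, \eqref{eq:entropy} extends to $g$.

Let $f=\tr\{M_0(\tA-A)\}$, let $f_t$ be $f$ truncated to $[-t,t]$, and take $g\propto e^{f_t}$. Then
\[ \E_\QQ f-\delta=\log\E_\PP e^{f_t}+\E_\QQ(f-f_t)\ge\log\E_\PP e^{f_t}-e^{-t}\,\E_\PP|f|\big/\E_\PP e^{f_t}. \]
The last term tends to zero as $t\to\infty$, because $\E_\PP e^{f_t}\ge\exp\E_\PP f_t\to1$. Fatou's lemma and \eqref{eq:entropy} now give \eqref{eq:main}.

\emph{Step 6: sharpness.} Take $\Sigma=\diag(1,\ldots,1,\epsilon)$, and write the last row of $X$ as $\sqrt\epsilon\,z^\tran$. Let $\Phi_s$ project onto the orthogonal complement of the first $q-1$ rows of $X_s$. The substitution $s=\epsilon t$ gives
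\[ \tA_{qq}-\log\epsilon=\int_0^\infty\big[(1+t)^{-1}-\E\{h_t(|\Phi_{\epsilon t}z|^2)\mid X\}\big]\,dt . \]
For every $s$, $|\Phi_sz|^2$ is $\chi^2_{k+2}$. By \eqref{eq:h}, the $L^1$ norm of the integrand is at most a constant times $(1+t)^{-2}$, uniformly in $\epsilon$. As $\epsilon\to0$, the integral therefore converges in $L^1$ to $\int_0^\infty\{(1+t)^{-1}-h_t(\rho)\}\,dt$, where $\rho=|\Phi_0z|^2$.

This limit is the estimator \eqref{eq:tA} for one variable and $k+2$ observations. By completeness it equals $\log\rho-\E\log\rho$, whose variance is the trigamma value $\psi'(k/2+1)>2/(k+2)$. By Fatou's lemma, $\mathrm{Var}(\tA_{qq})>2/(k+2)$ for small $\epsilon$. The inequality with $k+2$ in place of $k$ would imply the opposite. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:pen}}}
Say that a random symmetric matrix $\xi$ has \emph{scale} $\sigma_0$ if the sub-Gaussian norm of $\tr(M\xi)$ is at most $\sigma_0\|M\|_F$ for all symmetric $M$. We use Talagrand's comparison inequality (Talagrand, 2014; Vershynin, 2018, sections 8.5--8.6). It provides a universal $C_0$ such that, for every bounded set $\mathcal T\ni0$ and every $u\ge1$, with probability at least $1-2e^{-u}$,
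\begin{equation}\label{eq:tal}
\sup_{M\in\mathcal T}\tr(M\xi)\le C_0\sigma_0\Big\{\E\sup_{M\in\mathcal T}\tr(MG)+\sqrt u\,\sup_{M\in\mathcal T}\|M\|_F\Big\}.
\end{equation}

\begin{lemma}\label{Lem:prox}
If $\xi$ has scale $\sigma_0$, $\sigma\ge3C_0\sigma_0$ and $u\ge1$, then with probability at least $1-2e^{-u}$,
\[ \|\prox_\Pi(B+\xi)-B\|_F\le2d_\sigma(B)+2\sigma\sqrt u . \]
\end{lemma}

\begin{proof}
We may assume that $\mathcal C=\partial\Pi(B)$ is nonempty. Put $\phi(M)=\sup_{c\in\mathcal C}\tr(Mc)$ and $\rho=d_\sigma(B)+\sigma\sqrt u$. For $\|M\|_F=1$ we have $\sigma\tr(MG)\le\dist(\sigma G,\mathcal C)+\phi(M)$. Taking expectations gives $\phi(M)\ge-\rho$.

Let $\mathcal T$ consist of $0$ and the matrices $M/\{\phi(M)+2\rho\}$ with $\|M\|_F=1$ and $\phi(M)<\infty$. Its elements have norm at most $1/\rho$, and $\sigma\sup_{\mathcal T}\tr(MG)\le1+\dist(\sigma G,\mathcal C)/\rho$. The right side of \eqref{eq:tal} is thus at most $3C_0\sigma_0/\sigma\le1$. On that event, $\tr(M\xi)\le\phi(M)+2\rho$ whenever $\|M\|_F=1$.

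Let $D=\prox_\Pi(B+\xi)-B$. Then $\xi-D\in\partial\Pi(B+D)$, and monotonicity of the subdifferential gives $\|D\|_F^2+\phi(D)\le\tr(D\xi)$. If $D\ne0$, take $M=D/\|D\|_F$ to get $\|D\|_F\le2\rho$.
\end{proof}

Write $\mathcal E=\tA-A$ and $W=\Sigma^{1/2}Y\Sigma^{1/2}$, where $Y$ is standard Wishart. Operator monotonicity of the logarithm and \eqref{eq:sandwich} give
\[ \log\{\lambda_{\min}(Y)/(2en)\}\,I\le\mathcal E\le\log\{\lambda_{\max}(Y)/k\}\,I . \]
We use two standard bounds, valid for $t>0$:
\begin{align*}
\PP\{\lambda_{\max}(Y)^{1/2}>\sqrt n+\sqrt q+t\}&\le e^{-t^2/2},\\
\PP\{\lambda_{\min}(Y)^{-1/2}>te\sqrt n/(k+2)\}&\le t^{-(k+2)} .
\end{align*}
The first is in Davidson and Szarek (2001). The second is due to Chen and Dongarra (2005); see Halko, Martinsson and Tropp (2011, Proposition A.3). Taking $t=\sqrt{2k}$ and $t=e$ respectively, we find that $\|\mathcal E\|\le K:=6+2\log(n/k)$ with probability at least $1-2e^{-k}$.

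Let $\xi=\mathcal E\,1\{\|\mathcal E\|\le K\}$. Split a symmetric $M$ as $M_1+M_2$, where $M_2$ is the part with eigenvalues exceeding $k/3$ in absolute value. The nuclear norm of $M_2$ is at most $3\|M_2\|_F^2/k$. Applying \eqref{eq:main} to $M_1$,
\[ \E e^{\tr(M\xi)}\le1+\exp\Big\{\frac{9\|M_1\|_F^2}{4k}+\frac{3K\|M_2\|_F^2}{k}\Big\}\le2\exp\{3K\|M\|_F^2/k\}. \]
So $\xi$ has scale a universal multiple of $\sqrt{K/k}$. On the event $\|\mathcal E\|\le K$ we have $\hA_\Pi=\prox_\Pi(A+\xi)$, which is within $\|B-A\|_F$ of $\prox_\Pi(B+\xi)$. Lemma \ref{Lem:prox} completes the proof. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:shape}}}
The estimator $T$ is affine equivariant up to scale, and is unaffected by the $r_i$. Let $Z=[z_1\cdots z_n]$. We use Lemmas 2.1 and 2.2 of Zhang, Cheng and Singer (2016). The first gives $T\propto\Sigma^{1/2}Z\Omega Z^\tran\Sigma^{1/2}$, where $\Omega=\diag(\omega_i)$ is the unique minimizer of
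\[ -\sum_i\log\omega_i+(n/q)\log\det(Z\Omega Z^\tran) \]
over positive weights with sum $n$. The second states that, when $q/n\to y\in(0,1)$, there are positive constants $c,c',C'$ with $\PP(\|\Omega-I\|>\epsilon)\le C'ne^{-c\epsilon^2n}$ for $\epsilon<c'$. Choose $\epsilon=C_1\sqrt{(\log n)/n}$ so that this probability is at most $1/n$.

Write $Z=Y^{1/2}U$, where $Y=ZZ^\tran$ is independent of $U$ and $UU^\tran=I$. The weights depend only on $U$. Hence $N=U\Omega U^\tran$ is independent of $Y$, has an orthogonally invariant law, and satisfies $\|N-I\|\le\|\Omega-I\|$. The matrices $Z\Omega Z^\tran=Y^{1/2}NY^{1/2}$ and $N^{1/2}YN^{1/2}$ have the same eigenvalues, and both have orthogonally invariant laws. They therefore have the same law. We may thus assume that, given $N$, $T$ is Wishart with $n$ degrees of freedom and scale matrix $\Sigma_N=\Sigma^{1/2}N\Sigma^{1/2}$. The preceding results apply, conditionally on $N$, to $\mathcal E=\tA(T)-\log\Sigma_N$.

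Put $F=N-I$ and $K_s=\Sigma^{1/2}\Sigma_s^{-1}$, so that $\int_0^\infty K_s^2\,ds=I$. When $\|F\|\le\epsilon\le1/2$, the Woodbury identity gives
\[ \log\Sigma_N-A=\int_0^\infty K_sF(I+P_sF)^{-1}K_s\,ds=\mathcal K(F)+F_*,\qquad\mathcal K(F)=\int_0^\infty K_sFK_s\,ds . \]
Since $\|F(I+P_sF)^{-1}-F\|\le2\epsilon^2$, the Cauchy--Schwarz inequality gives $\|F_*\|\le2\epsilon^2$. So $\|F_*\|_F\le2\sqrt q\,\epsilon^2=O(\log n/\sqrt n)$.

The map $\mathcal K$ is self-adjoint and preserves traces. It contracts the Frobenius norm, because in an eigenbasis of $\Sigma$ it multiplies each entry by a number in $[0,1]$. Given its eigenvalues, $F=OF_0O^\tran$ with $F_0$ diagonal and $O$ uniform on $SO(q)$. The function
\[ O\mapsto\tr\{M\mathcal K(F)^\circ\}=\tr\{\mathcal K(M^\circ)OF_0O^\tran\} \]
has mean zero and Lipschitz constant at most $2\epsilon\|M\|_F$. Lipschitz functions on $SO(q)$ are sub-Gaussian at the scale $q^{-1/2}$ (Meckes, 2019, Theorem 5.17). So $\mathcal K(F)^\circ\,1\{\|F\|\le\epsilon\}$ has scale $O(\epsilon/\sqrt q)=O(\sqrt{\log n}/n)$.

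Outside an event of probability $2e^{-k}+1/n$, we now have $\tA(T)^\circ=A^\circ+\xi+F_*^\circ$, where
\[ \xi=\mathcal E^\circ\,1\{\|\mathcal E\|\le K\}+\mathcal K(F)^\circ\,1\{\|F\|\le\epsilon\} \]
has scale $O(n^{-1/2})$. Part (i) follows from Lemma \ref{Lem:prox} and nonexpansiveness. For (ii), the off-diagonal entries of $\mathcal K(F)$ and $F_*$ are all $O(\log n/n)$ with probability tending to one. Those of $\mathcal E$ are handled by \eqref{eq:entry} and a union bound. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thm:lasso}}}
\emph{Upper bound.} The estimator soft-thresholds each off-diagonal entry of $\tA$ at $\eta$. Let $\mathcal E=\tA-A$. By Theorem \ref{Thm:main}, $\E\mathcal E_{ij}^2\le1/k$, so a nonzero entry of $A$ contributes at most $(\eta+k^{-1/2})^2$.

Put $t=2k\beta$, so that $t^2=2kL$ and $t\eta=L+L/(1-\beta)^2$. Since $\beta\le1/3$, \eqref{eq:main} gives $\log\E e^{\pm t\mathcal E_{ij}}\le L/(1-\beta)^2$. A zero entry of $A$ therefore contributes
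\[ \E(|\mathcal E_{ij}|-\eta)_+^2\le t^{-2}\,\E e^{t(|\mathcal E_{ij}|-\eta)}\le2t^{-2}e^{-L}=\frac r{mkL}. \]
Summing proves the first claim. If $L/k\to0$ then $\eta^2\sim2L/k$, which gives the asymptotic upper bound.

\emph{Lower bound.} Fix $\tau\in(0,1)$, and put $b=\lfloor m/r\rfloor$ and $\mu^2=2(1-\tau)(\log b)/n$. Choose $r$ disjoint blocks of $b$ pairs $i<j$. Independently in each block, select one pair uniformly and give it the value $\pm\mu$ with a random sign. Let $A$ be the symmetric matrix with these entries and zeros elsewhere.

First, $\|A\|\to0$ in probability. The number of nonzero entries in a row is a sum of independent indicators, with mean at most $q/b$. By Chernoff's bound, the largest such number is at most $d=6(q/b+\log q)$ with probability tending to one. Lata\l a (2005) bounds the expected norm of a matrix with independent centered entries $\xi_{ij}$ by a universal multiple of
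\[ \max_i\Big(\sum_j\E\xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E\xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E\xi_{ij}^4\Big)^{1/4}. \]
Apply this to the upper triangle of $A$, given the positions. It gives $\|A\|=O_P\{\mu(\sqrt d+r^{1/4})\}$. This tends to zero because $q\le n$, $r\le q^2/b$ and $b\to\infty$.

Now fix a block, and reveal its sign together with all other blocks. This can only lower the Bayes risk. Then $A=A_0+H_j$, where $A_0$ is known, $j$ is uniform on $\{1,\ldots,b\}$ and $\|H_j\|_F^2=2\mu^2$. As $\|A_0\|\le\|A\|+\mu$, we may restrict attention to an event on which $\|A_0\|=o(1)$, uniformly over the blocks. There
\[ B_j:=e^{-A_0/2}e^{A_0+H_j}e^{-A_0/2}-I\quad\text{satisfies}\quad\|B_j-H_j\|_F=o(\mu). \]
Let $f_j$ and $f_0$ be the densities of the sample under $A_0+H_j$ and $A_0$. Under $f_j$, the log-likelihood ratio $\log(f_j/f_0)$ has mean
\[ \tfrac n2\{\tr B_j-\log\det(I+B_j)\}=\{1-\tau+o(1)\}\log b \]
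and variance $n\|B_j\|_F^2/2=O(\log b)$. Let $\pi_j$ be the posterior probabilities and $c=b^{1-\tau/2}$. By Chebyshev's inequality,
\[ \E\max_j\pi_j=\frac1b\int\max_jf_j\le\frac cb+\max_j\int_{f_j>cf_0}f_j\to0 . \]
The Bayes risk for the block is $\mu^2(1-\E\sum_j\pi_j^2)\ge\mu^2\{1-o(1)\}$. Sum over the $r$ blocks, use $\log b\sim L$, and let $\tau\to0$. \qed

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Archakov, I. and Hansen, P. R. (2026). The generalized Fisher transformation: finite-sample properties and inference. arXiv:2606.13864.
\item Bakry, D. and \'Emery, M. (1985). Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 177--206.
\item Bartlett, M. S. and Kendall, D. G. (1946). The statistical analysis of variance-heterogeneity and the logarithmic transformation. \emph{Suppl. J. Roy. Statist. Soc.} 8, 128--138.
\item Battey, H. (2017). Eigen structure of a new class of covariance and inverse covariance matrices. \emph{Bernoulli} 23, 3166--3177.
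\item Bobkov, S. G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1--28.
\item Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. \emph{J. Multivariate Anal.} 137, 161--172.
\item Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 805--849.
\item Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.} 27, 603--620.
\item Chiu, T. Y. M., Leonard, T. and Tsui, K.-W. (1996). The matrix-logarithmic covariance model. \emph{J. Amer. Statist. Assoc.} 91, 198--210.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.
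\item Couillet, R., Tiomoko, M., Zozor, S. and Moisan, E. (2019). Random matrix-improved estimation of covariance matrix distances. \emph{J. Multivariate Anal.} 174, 104531.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366.
\item Deng, X. and Tsui, K.-W. (2013). Penalized covariance matrix estimation using a matrix-logarithm transformation. \emph{J. Comput. Graph. Statist.} 22, 494--512.
\item Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99, 277--303.
\item Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53, 217--288.
\item Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23, 765--843.
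\item Lata\l a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 1273--1282.
\item Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 885--899.
\item Leonard, T. and Hsu, J. S. J. (1992). Bayesian inference for a covariance matrix. \emph{Ann. Statist.} 20, 1669--1696.
\item Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\item Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 361--400.
\item Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.} 16, 965--1029.
\item Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
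\item Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 234--251.
\item Tyler, D. E. and Yi, M. (2019). Shrinking the sample covariance matrix using convex penalties on the matrix-log transformation. arXiv:1903.08281.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yu, P. L. H., Wang, X. and Zhu, Y. (2017). High dimensional covariance matrix estimation by penalizing the matrix-logarithm transformed likelihood. \emph{Comput. Statist. Data Anal.} 114, 12--25.
\item Zhang, T., Cheng, X. and Singer, A. (2016). Mar\v cenko--Pastur law for Tyler's M-estimator. \emph{J. Multivariate Anal.} 149, 114--123.
\item Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.
\end{description}

\end{document}
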